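# Sharp thresholds for Bayesian variable selection via the one-step Laplace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step Laplace approximation (OLAP) of Hou, Wang and Atchadé scores each submodel of a generalized linear model after a single Newton update of a common initial estimator. With $p$ covariates, of which $s$ are relevant, their guarantees require $n\gtrsim s^4\log p$ observations, nearly orthogonal covariates, and coefficients of constant order. We show that OLAP is consistent for all bounded designs with well-conditioned sparse Fisher information, provided that $n\gtrsim s^{5/2}\log p$ and the nonzero coefficients exceed a multiple of $\sqrt{\log(p)/n}+s^{3/2}\log(p)/n$. Both requirements are sharp, and the exponents $5/2$ and $3/2$ are attained by logistic regression initialized at the lasso. Under the same conditions the Gibbs sampler, started from the support of a sparse initial estimator, mixes in the optimal order $p\log s$ of coordinate updates.

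## 1. Introduction

Bayesian variable selection beyond the linear model faces two computational obstacles: marginal likelihoods have no closed form, and there are exponentially many of them. We study how much data a particularly cheap approximation needs in order to overcome both. Consider independent responses $y_1,\dots,y_n$ with nonrandom covariates $\mathbf x_i\in\mathbb R^p$, following a generalized linear model (GLM) with log-likelihood

$$\ell(\theta)=\sum_{i=1}^n\big\{y_i\langle\theta,\mathbf x_i\rangle-\psi(\langle\theta,\mathbf x_i\rangle)\big\}.\tag{1}$$

The true parameter $\theta_\star$ has support $\delta_\star$, of size $s_\star\ge1$. A model $\delta$ receives prior weight proportional to $p^{-\mathsf u|\delta|}$, and its coefficients have independent standard Gaussian priors.

The classical Laplace approximation fits every model that it scores. Its high-dimensional consistency was studied by Barber, Drton and Tan (2016). For a fractional posterior with an empirical prior, Lee, Chae and Martin (2025) proved consistency when $s_\star^3\log p=o(n)$. Li and Lu (2026) treat exact spike-and-slab posteriors. For logistic and Poisson regression, under third and fourth moment conditions on the design, they require $s_\star^2\log p=o(n)$ and $s_\star^3=o(n\log p)$.

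The model-by-model optimization can be avoided by expanding the likelihood at an inexpensive initial value (Rossell, Abril and Bhattacharya, 2021). Hou, Wang and Atchadé (2024), henceforth HWA, proposed OLAP, which takes one Newton step from an estimator such as the lasso. Their Theorems 2, 4 and 6 (in the numbering of the arXiv version) combine into one guarantee: OLAP is consistent, and its Gibbs sampler mixes in polynomial time, when $n\gtrsim s_\star^4\log p$. They assume that the normalized Fisher information has off-diagonal entries $O(\sqrt{\log(p)/n})$, and that each relevant variable raises the log-likelihood by a multiple of $n$.

Mixing on model spaces has also been analyzed by Yang, Wainwright and Jordan (2016), Atchadé (2021), Zhou et al. (2022), and Chang and Zhou (2024). Under a unimodality condition, the last work bounds the mixing time of a random walk sampler with $p$ neighbors per state by $O(p\log(1/\pi(x)))$, from a warm start $x$. For linear regression with Gaussian design, Kumar et al. (2026) give a different sampler that needs no signal condition.

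### 1.1. Main contributions

We determine the sample size and signal strength that OLAP requires, without modifying the method.

Theorem 1 lowers the sample size from $s_\star^4\log p$ to $s_\star^{5/2}\log p$, removes the coherence assumption, and allows coefficients of order $\sqrt{\log(p)/n}+s_\star^{3/2}\log(p)/n$. In this range the one-step log-likelihood can fall short of its maximum by about $\sqrt{s_\star}\log p$, far more than the prior penalty for one variable. Uniform approximation therefore cannot prove the result. We show instead that this shortfall is almost monotone under the addition of irrelevant variables. Under a third moment condition on the design, $n\gtrsim s_\star^2\log p$ and coefficients of order $\sqrt{\log(p)/n}$ suffice.

Theorem 10 shows that neither the exponent $5/2$ nor the additional signal term can be improved in general.

Theorem 4 shows that from a warm start of posterior probability $p^{-\alpha}$ the Gibbs sampler needs only $O(\log(2+\alpha))$ sweeps of $p$ updates. The bound of HWA is of order $(s_\star+\alpha)\alpha\log p$ sweeps.

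### 1.2. Outline

Section 2 states the statistical and computational guarantees. Section 3 gives the Markov chain lemma that we use, and Section 4 contains the lower bounds. Section 5 concludes. The proofs are in the appendix.

### 1.3. Notations

We assume $p\ge2$ and identify models with subsets of $\{1,\dots,p\}$. The symbol $\triangle$ denotes symmetric difference. We write $\mathbb R^\delta$ for the vectors of $\mathbb R^p$ supported in $\delta$, $\theta_\delta$ for the projection of $\theta$ on $\mathbb R^\delta$, and $\mathbf e_j$ for the coordinate vectors. An unmarked norm is the Euclidean or operator norm, and $\|\cdot\|_0$ counts nonzero entries. As in HWA, $\|\mu-\nu\|_{\rm tv}=\sum_x|\mu(x)-\nu(x)|$.

## 2. The one-step Laplace approximation

Put $\bar\ell(\theta)=\ell(\theta)-\|\theta\|^2/2$. Let $\hat\theta^\delta$ maximize $\bar\ell$ on $\mathbb R^\delta$, and abbreviate $\hat\theta=\hat\theta^{\delta_\star}$. Following HWA, we call $\{\hat\theta^\delta\}$ the MLE family. Given an initial estimator $\tilde\theta\in\mathbb R^p$, the one-step estimator in model $\delta$ is

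$$\check\theta^\delta=\tilde\theta_\delta-\big[\nabla_\delta^2\bar\ell(\tilde\theta_\delta)\big]^{-1}\nabla_\delta\bar\ell(\tilde\theta_\delta),\tag{2}$$

where derivatives are taken within $\mathbb R^\delta$. The OLAP distribution is

$$\check\Pi(\delta)\propto p^{-\mathsf u|\delta|}\exp\big(\bar\ell(\check\theta^\delta)\big),\qquad\delta\subseteq\{1,\dots,p\}.\tag{3}$$

### 2.1. Statistical properties

Fix an integer $s\ge s_\star$. It enters only the analysis, and the model space is not truncated.

**H1.** There are positive constants $b,c_3,\underline\kappa,\bar\kappa$ such that:

1. $|\mathbf x_{ij}|\le b$ for all $i,j$.
2. $\psi''>0$ and $|\psi'''|\le c_3\psi''$ on $\mathbb R$.
3. For every unit vector $v$ with $\|v\|_0\le6s$,
$$\underline\kappa n\le\sum_i\psi''(\langle\theta_\star,\mathbf x_i\rangle)\langle\mathbf x_i,v\rangle^2\le\bar\kappa n.$$

**H2.** There are positive constants $a,c_1$ such that:

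1. $\max(\|\hat\theta-\theta_\star\|,\|\tilde\theta-\theta_\star\|)\le a\sqrt{s\log(p)/n}$.
2. $\bar\ell(\hat\theta^\delta)\le\bar\ell(\hat\theta)+c_1|\delta\setminus\delta_\star|\log p$ for all $\delta\supseteq\delta_\star$.

H1-(2) is the self-concordance condition of Bach (2010), also used by HWA. It covers linear, logistic and Poisson regression. H1-(3) is a sparse Riesz condition (Zhang and Huang, 2008), with no restriction on the ratio $\bar\kappa/\underline\kappa$. The requirements of H2 on the MLE family are verified in Section 2.3.

**Theorem 1.** *Assume H1–H2. There is a constant $K$, depending only on the constants in these assumptions, with the following property. If*

$$\mathsf u\ge K,\qquad n\ge K\mathsf u^2s^{5/2}\log p,\tag{4}$$

*and*

$$\min_{j\in\delta_\star}|\hat\theta_j|\ge K\left(\sqrt{\frac{\mathsf u\log p}{n}}+\frac{\mathsf u\,s^{3/2}\log p}{n}\right),\tag{5}$$

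*then for every integer $j\ge0$,*

$$\check\Pi\big(|\delta\triangle\delta_\star|>j\big)\le2p^{-\mathsf u(j+1)/2}.\tag{6}$$

*Suppose in addition that*

$$\sum_i\psi''(\langle\theta_\star,\mathbf x_i\rangle)|\langle\mathbf x_i,v\rangle|^3\le\bar\kappa n\quad\text{whenever }\|v\|=1,\ \|v\|_0\le6s.\tag{7}$$

*Then $s^{5/2}$ can be replaced by $s^2$ in (4), and the second term in (5) can be dropped.*

*Proof.* See Appendix A. ∎

**Remark 2.** The theorem applies whenever the hypotheses of Theorem 6 of HWA hold, even with their sample size weakened to $n\ge C s_\star^{5/2}\log p$. Here $\mathsf u$ is a large constant, $s$ is any fixed multiple of $s_\star$, and $C$ is large. To check this, note the following.

- Their H1-(4) and self-concordance show that the diagonal entries of the Fisher information at $\theta_\star$ are of order $n$. Their H1-(5) bounds the other entries by $O(\sqrt{n\log p})$. Gershgorin's theorem gives our H1-(3).
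- Their rate condition (23) gives H2-(1). Their inequality (11) for the MLE family, with $\delta_0=\delta_\star$, is H2-(2).
- By their inequality (12), deleting $j$ from $\delta_\star$ lowers the maximum of $\bar\ell$ by at least $c_2n$. This loss is $O(n\hat\theta_j^2)$ when $|\hat\theta_j|\le1$. Hence $|\hat\theta_j|$ is bounded below by a constant, and (5) follows.

**Remark 3.** The main step is the following inequality for models near $\delta_\star$ and irrelevant variables $j\notin\delta$:

$$\bar\ell(\check\theta^{\delta\cup\{j\}})-\bar\ell(\check\theta^\delta)\le2\big\{\bar\ell(\hat\theta^{\delta\cup\{j\}})-\bar\ell(\hat\theta^\delta)\big\}+\log p.\tag{8}$$

The error of a Newton step is a projection of a Taylor remainder onto the model. Enlarging the model lengthens this projection, which works against the larger model. The remainder and the metric also change, but the initial point moves in only one coordinate. This gains a factor $\sqrt s$ over the uniform error bound $s^3\log^2(p)/n$.

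### 2.2. MCMC sampling and mixing time

Let $P$ be the kernel that picks a coordinate uniformly at random and redraws it from its conditional law under $\check\Pi$. This is Algorithm 1 of HWA with $J=1$. If $\check\Pi(\delta^{(0)})\ge p^{-\alpha}$, their Theorem 4 gives accuracy $\max(\zeta,4p^{-\mathsf u/4})$ after

$$Cp\,(s_\star+4\alpha/\mathsf u)\big(\log(1/\zeta)+\alpha\log p\big)\tag{9}$$

iterations.

**Theorem 4.** *Assume either set of hypotheses of Theorem 1, with $K$ large enough. There are constants $\gamma,C>0$, depending only on the constants in H1–H2, such that the following hold.*

1. *If $\check\Pi(\delta^{(0)})\ge p^{-\alpha}$ with $\alpha\le\gamma\mathsf us$, and $p^{-\gamma\mathsf us}\le\zeta<1$, then*
$$\|P^N(\delta^{(0)},\cdot)-\check\Pi\|_{\rm tv}\le\zeta\qquad\text{for all }N\ge Cp\log\frac{2+\alpha}{\zeta}.\tag{10}$$
2. *The starting condition holds with $\alpha=\gamma\mathsf us$ if $|\delta^{(0)}\setminus\delta_\star|\le\gamma s/2$ and $\delta^{(0)}$ either is the support of $\tilde\theta$ or contains $\delta_\star$.*
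3. *If $|\delta^{(0)}\triangle\delta_\star|=h\ge1$ and $2p^{-\mathsf u/2}\le\zeta\le1/4$, then accuracy $\zeta$ requires $N\ge(p-1)\log(h/(3\zeta))$.*

*Proof.* See Appendix B. ∎

If $\tilde\theta$ has $O(s_\star)$ nonzero entries, we may take $s$ to be a large multiple of $s_\star$. For fixed $\mathsf u$ and $\zeta$, the chain started at the support of $\tilde\theta$ then mixes in $O(p\log s)$ steps, even if that support misses relevant variables. For $\alpha\asymp s$, the bound (9) is of order $ps^2\log p$, and a bound of the form $p\log(1/\pi(x))$ is of order $ps\log p$. Parts 2 and 3 show that $p\log s$ is optimal over this class of starting points.

**Remark 5.** Some condition on the start is necessary. Take logistic regression with $p=2$ and $\theta_\star=(4,4)$, with half of the rows equal to $(1,1)$ and half equal to $(1,-1)$. For consistent $\tilde\theta$, the one-step estimate in either one-variable model converges to

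$$4+\frac{\psi'(8)/2+1/4-\psi'(4)}{\psi''(4)}\approx-9.1 .$$

Its log-likelihood per observation tends to about $-6.9$, against $-\log2$ for the empty model. Leaving the empty model thus takes a time exponential in $n$.

Theorem 4 of HWA excludes this example by assuming variable selection consistency of the one-step family. Its proof uses that assumption one coordinate at a time, in the following form, where $j\notin\delta$:

$$\bar\ell(\check\theta^{\delta\cup\{j\}})-\bar\ell(\check\theta^\delta)\ \begin{cases}\le c_1\log p,& j\notin\delta_\star,\\ \ge c_2n,&\delta\cup\{j\}\subseteq\delta_\star.\end{cases}\tag{11}$$

Under (11) our method needs no restriction on $\alpha$ or $\zeta$.

**Proposition 6.** *Suppose that (11) holds for all $\delta$, with $c_1>0$, $\mathsf u\ge2(1+c_1)$ and $c_2n\ge2(\mathsf u+1)\log p$. If $\check\Pi(\delta^{(0)})\ge p^{-\alpha}$ and $0<\zeta<1$, then $\|P^N(\delta^{(0)},\cdot)-\check\Pi\|_{\rm tv}\le\zeta$ for all $N\ge Cp\log(s_\star(2+\alpha)/\zeta)$, where $C$ is an absolute constant.*

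*Proof.* See Appendix B.4. ∎

### 2.3. Behavior of the MLE family

The preceding results are deterministic. We now verify their assumptions on the MLE family.

**Proposition 7.** *Assume H1, and let the $y_i$ be independent draws from the exponential family (1) at $\theta_\star$. Suppose that $n\le p^A$ and $\|\theta_\star\|^2\le As\log p$ for some $A\ge1$. There are constants $K,a,c_1$, depending only on $A$ and the constants in H1, such that if $n\ge Ks^2\log p$, then with probability at least $1-2/p$, H2-(2) holds and*
$$\|\hat\theta-\theta_\star\|_\infty\le a\sqrt{\log(p)/n}.$$

*Proof.* See Appendix C. ∎

The sup-norm bound gives the part of H2-(1) concerning $\hat\theta$, and transfers (5) from $\theta_\star$ to $\hat\theta$. This yields the following.

**Corollary 8.** *In the setting of Proposition 7, suppose that $\tilde\theta$ satisfies its bound in H2-(1) with probability at least $1-\epsilon_0$. Assume (4) and (5), or their weaker forms under (7), with $\theta_\star$ in place of $\hat\theta$ and $K$ large enough. Then the conclusions of Theorems 1 and 4 hold with probability at least $1-\epsilon_0-2/p$.*

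## 3. Drift bounds for Markov kernels

Theorem 4 rests on a drift condition toward a single state, imposed only on a set of high probability. Drift conditions have been applied to informed samplers on model spaces by Zhou et al. (2022) and Chang and Zhou (2024). Discarding a set of small mass is the idea behind the approximate spectral gap of Atchadé (2021). The next lemma combines these ideas with a classical relation between hitting times and return probabilities (see Aldous and Fill, 2002).

**Lemma 9.** *Let $P$ be a Markov kernel on a finite set, reversible with respect to $\pi>0$ and with nonnegative eigenvalues. Let $o$ be a state with $\pi(o)\ge1/2$, and let $\Omega\ni o$. Suppose that $W\ge0$ and $\eta\in(0,1)$ satisfy $W\ge1$ and $PW\le(1-\eta)W$ on $\Omega\setminus\{o\}$. Then for every state $x$ and all integers $t\ge1$ and $N\ge2t$,*

$$\|P^N(x,\cdot)-\pi\|_{\rm tv}\le\Big(2W(x)+\sqrt{2\pi(W\mathbf 1_\Omega)}\Big)e^{-\eta t}+\frac{4t\,\pi(\Omega^c)}{\pi(x)}+\sqrt{6t\,\pi(\Omega^c)}.$$

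*Proof.* See Appendix D. ∎

## 4. Lower bounds using logistic regression

We now show that (4) and (5) are separately necessary under H1–H2. The examples use random Bernoulli responses and the initial estimator recommended by HWA.

**Theorem 10.** *Let $\psi(x)=\log(1+e^x)$, fix $M\ge1$, and let $\tilde\theta$ minimize $-\ell(\theta)+M\sqrt{n\log p}\,\|\theta\|_1$. There are positive constants $c,c_0,C,C_0$, depending only on $M$, with the following property. Let $d$ be a power of $4$, let $p>d$, and suppose that*
$$C_0d^2\log p\le n\le d^3\log p.$$
*Then there are two choices of design and true parameter for which, with probability at least $1-C/p$, H1–H2 hold with $s=d+1$ and constants depending only on $M$, and the following bounds hold for every $\mathsf u\ge0$.*

*(a) In the first, $s_\star=d$, $\min_{j\in\delta_\star}|\theta_{\star j}|=d^{-1/2}$, and*
$$\check\Pi(\delta_\star)\le C\exp\big(\mathsf u\log p-c\,d^{5/2}\log^2(p)/n\big).$$

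*(b) In the second, $s_\star=d+1$, $\min_{j\in\delta_\star}|\theta_{\star j}|=c_0d^{3/2}\log(p)/n$, and*
$$\check\Pi(\delta_\star)\le\exp\big(C\log p-c\,d^3\log^2(p)/n\big).$$

*Proof.* See Appendix E. ∎

Fix $\mathsf u$. If $d^2\log p\ll n\ll d^{5/2}\log p$, the signal in (a) is of larger order than (5) requires, yet $\check\Pi(\delta_\star)\to0$. If $d^{5/2}\log p\ll n\ll d^3\log p$, the sample size in (b) is of larger order than (4) requires, and again $\check\Pi(\delta_\star)\to0$. This second range is exactly the one in which the second term of (5) dominates. The first term of (5) is the usual information-theoretic scale for support recovery (Wainwright, 2009).

## 5. Concluding remarks

Under H1–H2, one Newton step suffices for variable selection precisely at the scales given by (4) and (5). The same conditions make the resulting distribution easy to sample from a warm start.

Our analysis requires a large constant $\mathsf u$, so it does not cover the value $0.8$ used in the experiments of HWA. It also treats only single-coordinate updates. We do not know whether the sample size $s^2\log p$ is sharp under (7).

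## Appendix A. Proof of Theorem 1

In Appendices A and B, the positive constants $c,C$ may change from line to line. They depend only on the constants in H1–H2, and $K$ is chosen last. Set

$$S=\delta_\star,\quad L=\log p,\quad\lambda=\mathsf uL,\quad r=\sqrt{n/s},\quad\rho=\sqrt{\lambda s},\quad\varepsilon=\rho/r.$$

Either form of (4) gives $\varepsilon^2\le1/K$.

Let $w_\star,\beta,\tilde w^\delta,\hat w^\delta,\check w^\delta$ be $\sqrt n$ times $\theta_\star,\hat\theta,\tilde\theta_\delta,\hat\theta^\delta,\check\theta^\delta$, respectively. Define

$$f(w)=\bar\ell(\hat\theta)-\bar\ell(w/\sqrt n),\qquad\hat f(\delta)=f(\hat w^\delta),\qquad\check f(\delta)=f(\check w^\delta).$$

Then $f$ is convex, $f(\beta)=0$, and $\check f\ge\hat f$. To a model $\delta$ we attach

$$k=|\delta\setminus S|,\qquad l=|S\setminus\delta|,\qquad m=\|\beta_{S\setminus\delta}\|^2,$$

and the energy

$$V(\delta)=\log\frac{\check\Pi(S)}{\check\Pi(\delta)}=\lambda(k-l)+\check f(\delta)-\check f(S).\tag{12}$$

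We call $\delta$ *local* if $k\le5s$ and $m\le\rho^2$.

### A.1. The exact fits

Let $T\supseteq S$ with $|T|\le6s$, and put $\mathcal B_T=\{w\in\mathbb R^T:\|w-w_\star\|\le2r\}$. When working in $\mathbb R^T$, we write $\nabla f$ and $H$ for the gradient and Hessian of the restriction of $f$.

By H1-(2), $\psi''(x+h)\le e^{c_3|h|}\psi''(x)$. The linear predictors at $w$ and $w'$ differ by at most $b\|w-w'\|_1/\sqrt n$, and on $\mathcal B_T$ they stay within $5b$ of the true predictors. Hence H1 gives, for $w,w'\in\mathcal B_T$,

$$cI\preceq H(w)\preceq CI,\qquad\|H(w)-H(w')\|\le\frac{C\|w-w'\|_1}{\sqrt n}\le\frac{C\|w-w'\|}{r}.\tag{13}$$

Since $\|\beta-w_\star\|\le a\sqrt{sL}\le r$, these bounds apply within distance $r$ of $\beta$.

Let $z\in\mathbb R^p$ be the full gradient of $f$ at $\beta$. For $j\notin S$, H2-(2) and (13) give $-c_1L\le f(\beta\pm\sqrt L\,\mathbf e_j)\le\pm z_j\sqrt L+CL$. Thus

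$$z_S=0,\qquad\|z\|_\infty\le C\sqrt L.\tag{14}$$

**Lemma 11.** *If $k\le5s$, then $\hat f(\delta)\ge c\min(m,r^2)-CkL$. If $\delta$ is local, then also $\hat f(\delta)\le Cm$ and $\|\hat w^\delta-\beta\|^2\le C(m+kL)$.*

*Proof.* Take $T=\delta\cup S$. For $w\in\mathbb R^T$ with $\|w-\beta\|\le r$, (13) and (14) give $f(w)\ge c\|w-\beta\|^2-C\sqrt{kL}\,\|w-\beta\|$. Therefore

$$f(w)\ge c\min(\|w-\beta\|^2,r^2)-CkL.\tag{15}$$

The right side is positive when $\|w-\beta\|=r$. By convexity along rays from $\beta$, (15) holds on all of $\mathbb R^T$. Since $\|\hat w^\delta-\beta\|^2\ge m$, the first claim follows.

If $\delta$ is local, then $\hat f(\delta)\le f(\beta_\delta)\le Cm$, because $z_S=0$. Now (15) gives $\min(\|\hat w^\delta-\beta\|^2,r^2)\le C(m+kL)<r^2$. ∎

### A.2. The one-step fits

**Lemma 12.** *There is a number $E\ge0$ satisfying*

$$E\le sL,\qquad\min_{j\in S}\beta_j^2\ge K(\lambda+E),\tag{16}$$

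*such that every local $\delta$ satisfies*

$$\check f(\delta)\le\hat f(\delta)+E.\tag{17}$$

*If moreover $j\notin\delta\cup S$ and $\delta'=\delta\cup\{j\}$ is local, then*

$$\check f(\delta)-\check f(\delta')\le2\big(\hat f(\delta)-\hat f(\delta')\big)+L.\tag{18}$$

*Proof.* We work in $\mathbb R^T$, with $T=\delta\cup S$ for (17) and $T=\delta'\cup S$ for (18). Drop the superscript $\delta$ and put

$$\tilde H=H(\tilde w),\qquad e=\check w-\hat w,\qquad D=\check f(\delta)-\hat f(\delta),$$
$$Q(x,y)=\nabla f(y)-\nabla f(x)-H(x)(y-x).$$

*Step 1: the size of the error.* We have $\|\tilde w-\beta\|\le2a\sqrt{sL}+\sqrt m$. With Lemma 11, this puts both $\tilde w$ and $\hat w$ within $C\rho$ of $\beta$. The Newton equation and the optimality of $\hat w$ give

$$\langle v,\tilde He\rangle=\langle v,Q(\tilde w,\hat w)\rangle\qquad\text{for all }v\in\mathbb R^\delta.\tag{19}$$

By (13), $\|Q(\tilde w,\hat w)\|\le C\rho^2/r$. Taking $v=e$ yields $\|e\|\le C\varepsilon\rho$. As $\langle\nabla f(\hat w),e\rangle=0$, we get $D\le C\|e\|^2$. This proves (17) with

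$$E=C\varepsilon^2\rho^2=Cs^3\lambda^2/n.$$

Under (4) and (5), this choice satisfies (16).

Under (7), Hölder's inequality improves the Lipschitz bound in (13) to $C\|w-w'\|/\sqrt n$. The same argument then gives $D\le C\rho^4/n\le L$ as soon as $n\ge K\mathsf u^2s^2L$. In that case (16)–(18) all hold with $E=L$. It remains to prove (18) under the full condition (4).

*Step 2: the change in the remainder.* Use primes for the objects attached to $\delta'$. Put $G=\hat f(\delta)-\hat f(\delta')\ge0$ and $\nu=\rho/\sqrt n$. The vector $\tilde w'-\tilde w$ has at most one nonzero coordinate, and its size is at most $C\rho$. The $\ell_1$ bound in (13) and strong convexity give

$$\|\tilde H'-\tilde H\|\le C\nu,\qquad\|\hat w'-\hat w\|\le C\sqrt G.$$

We also have the identities

$$Q(\tilde w',\hat w')-Q(\tilde w,\hat w')=-Q(\tilde w,\tilde w')-(\tilde H'-\tilde H)(\hat w'-\tilde w'),$$

$$Q(\tilde w,\hat w')-Q(\tilde w,\hat w)=\int_0^1\big[H(\hat w+h(\hat w'-\hat w))-\tilde H\big](\hat w'-\hat w)\,dh.$$

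The first has norm at most $C\nu\rho$, again by the $\ell_1$ bound. The second has norm at most $C\varepsilon\sqrt G$.

The vector $e$ belongs to both $\mathbb R^\delta$ and $\mathbb R^{\delta'}$, so it can be used as $v$ in (19) for both models. Subtracting the two equations gives

$$\langle e,\tilde H(e'-e)\rangle=\big\langle e,\,Q(\tilde w',\hat w')-Q(\tilde w,\hat w)\big\rangle-\langle e,(\tilde H'-\tilde H)e'\rangle.$$

Consequently

$$|\langle e,\tilde H(e'-e)\rangle|\le C\varepsilon\rho\,(\nu\rho+\varepsilon\sqrt G).\tag{20}$$

*Step 3: comparison of $D$ and $D'$.* Let $D^\circ=f(\hat w'+e)-f(\hat w')$. Both $\nabla f(\hat w)$ and $\nabla f(\hat w')$ are orthogonal to $e$, so

$$D-D^\circ=\int_0^1(1-h)\big\langle e,[H(\hat w+he)-H(\hat w'+he)]e\big\rangle\,dh\le C\varepsilon^3\rho\sqrt G.$$

Put $\bar H=\int_0^1H(\hat w'+he)\,dh$, so that $\|\bar H-\tilde H\|\le C\varepsilon$. Since $\nabla f(\hat w')$ is orthogonal to $e'-e$, strong convexity at $\hat w'+e$ gives

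$$\begin{aligned}D'-D^\circ&\ge\langle e,\bar H(e'-e)\rangle+c\|e'-e\|^2\\&\ge\langle e,\tilde H(e'-e)\rangle-C\varepsilon\|e\|\,\|e'-e\|+c\|e'-e\|^2\\&\ge\langle e,\tilde H(e'-e)\rangle-C\varepsilon^4\rho^2.\end{aligned}$$

Combining these bounds with (20), and then using Young's inequality, we obtain

$$D-D'\le C\big(\varepsilon\nu\rho^2+\varepsilon^2\rho\sqrt G+\varepsilon^4\rho^2\big)\le G+C\left(\frac{s^{5/2}\lambda^2}{n}+\frac{s^5\lambda^3}{n^2}\right).$$

By (4), each of the last two fractions is at most $L/K$. Hence $D-D'\le G+L$. Since $\check f(\delta)-\check f(\delta')=G+D-D'$, this proves (18). ∎

### A.3. Concentration

**Lemma 13.** *Every model satisfies $V(\delta)\ge\frac35\lambda(k+l)$. If $k\le5s$, then $V(\delta)\ge\frac35\lambda(k+l)+c\min(m,r^2)$.*

*Proof.* Note that $0\le\check f(S)\le E$. There are three cases.

*Case 1: $k\le5s$ and $l=0$.* Add the elements of $\delta\setminus S$ to $S$ one at a time. All the intermediate models are local. Summing (18) and using H2-(2) gives

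$$\check f(S)-\check f(\delta)\le-2\hat f(\delta)+kL\le(2c_1+1)kL.$$

The claim follows from (12) and $\mathsf u\ge K$.

*Case 2: $k\le5s$ and $l\ge1$.* Lemma 11 gives

$$V(\delta)\ge\lambda(k-l)+c\min(m,r^2)-CkL-E.$$

By (16) and $r^2\ge K\lambda s$, we have $\min(m,r^2)\ge K(\lambda l+E)/2$. The claim follows for large $K$.

*Case 3: $k>5s$.* Here $k-l\ge\frac23(k+l)$ and $E\le kL$. Moreover $\check f(\delta)\ge\hat f(\delta\cup S)\ge-c_1kL$. Thus $V(\delta)\ge\frac23\lambda(k+l)-(c_1+1)kL$, which suffices. ∎

At most $p^h$ models have $k+l=h$, and $\check\Pi\le e^{-V}$. For $\mathsf u\ge10$, the left side of (6) is therefore at most

$$\sum_{h>j}p^{h-3\mathsf uh/5}\le\sum_{h>j}p^{-\mathsf uh/2}\le2p^{-\mathsf u(j+1)/2}.$$

This proves Theorem 1. ∎

## Appendix B. Proofs of Theorem 4 and Proposition 6

Let $\Omega=\{V\le8\gamma\lambda s\}$, where $\gamma$ is a small constant chosen before $K$. By Lemma 13, a model in $\Omega$ has $k\le14\gamma s$ and $\min(m,r^2)\le C\gamma\rho^2$. For small $\gamma$ it is therefore local, with $k\le s$. Lemmas 11–13 give

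$$c(m+\lambda k)\le V\le Cm+\lambda k+E\quad\text{on }\Omega.\tag{21}$$

The upper bound in fact holds for every local model.

Fix $\delta\in\Omega$ and put $V_j=V(\delta\triangle\{j\})-V(\delta)$. When coordinate $j$ is selected, it is flipped with probability $1/(1+e^{V_j})$. Call $j$ *exceptional* in either of two cases:

- $j\in\delta\setminus S$ and $V_j>0$;
- $j\notin\delta\triangle S$ and $V_j<\lambda/2$.

### B.1. The neighbors of a model

The counting argument in the next lemma is in the spirit of Zhang and Huang (2008). The bound for missing variables adapts the weak submodularity argument of Elenberg et al. (2018); see also Yang, Wainwright and Jordan (2016).

**Lemma 14.** *There are at most $C(m+kL)/\lambda$ exceptional indices. Moreover, $\sum_{j\in S\setminus\delta}(-V_j)\ge cm-CkL$.*

*Proof.* Write $w=\hat w^\delta$. By Lemma 11 and (21),

$$\|w-\beta\|^2\le C(m+kL)\le C\gamma\lambda s.\tag{22}$$

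*Indices $j\in\delta\setminus S$.* We have $\hat f(\delta\setminus\{j\})-\hat f(\delta)\le f(w-w_j\mathbf e_j)-f(w)\le Cw_j^2$. By (18), $V_j\le-\lambda+Cw_j^2+L$. Since $\beta_j=0$, an exceptional $j$ satisfies $(w_j-\beta_j)^2\ge c\lambda$.

*Indices $j\in\delta\cap S$.* Strong convexity within distance $r/2$ of $w$, followed by convexity along rays, gives $f(v)-f(w)\ge c\min(\|v-w\|^2,r^2)$ for all $v\in\mathbb R^\delta$. Hence, by (17),

$$V_j\ge c\min(w_j^2,r^2)-\lambda-E.$$

By (16), this is at least $\lambda/2$ when $|w_j|\ge|\beta_j|/2$. An exceptional $j$ therefore satisfies $(w_j-\beta_j)^2\ge\beta_j^2/4\ge\lambda$.

By (22), these two types contribute at most $C(m+kL)/\lambda$ exceptional indices.

*Indices $j\notin\delta\cup S$.* The model $\delta\cup\{j\}$ is local, and strong convexity gives $\hat f(\delta)-\hat f(\delta\cup\{j\})\le C(\partial_jf(w))^2$. By (18), $V_j\ge\lambda-C(\partial_jf(w))^2-L$. Using (14), an exceptional $j$ satisfies $(\partial_jf(w)-z_j)^2\ge c\lambda$.

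For any set $J$ of at most $s$ such indices, (13) with $T=\delta\cup S\cup J$ gives

$$c\lambda|J|\le\sum_{j\in J}(\partial_jf(w)-z_j)^2\le C\|w-\beta\|^2.$$

For small $\gamma$, (22) rules out $|J|=s$. We may therefore take $J$ to be the set of all such indices. This proves the first claim.

*Indices $j\in S\setminus\delta$.* Work in $\mathbb R^{\delta\cup S}$. There $\nabla f(w)$ is supported in $S\setminus\delta$ and has norm at most $C\rho$. A gradient step of small constant step size in coordinate $j$ gives $\hat f(\delta)-\hat f(\delta\cup\{j\})\ge c(\partial_jf(w))^2$. By (17),

$$\sum_{j\in S\setminus\delta}(-V_j)\ge c\|\nabla f(w)\|^2-l(\lambda+E).$$

Strong convexity between $w$ and $\beta$ gives $\|\nabla f(w)\|^2\ge c\hat f(\delta)$. Lemma 11 gives $\hat f(\delta)\ge cm-CkL$, and (16) gives $l(\lambda+E)\le m/K$. The second claim follows. ∎

### B.2. The drift condition

Single flips need not remove a fixed fraction of the one-step error contained in $V$. We therefore use

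$$U=(V-E)_+,\qquad W=U+\omega\lambda k,$$

where $\omega\in(0,1)$ is a small constant. If $m>0$, then $E\le m/K$. So (21) gives $cm\le U\le Cm+\lambda k$ on $\Omega$.

Fix $\delta\in\Omega\setminus\{S\}$ and put $Z=(m+kL)/\lambda$. Then $l\le Z$ and $pe^{-\lambda/4}\le1/\mathsf u\le Z$.

When selected, a nonexceptional $j\in\delta\setminus S$ is removed with probability at least $1/2$. A nonexceptional $j\notin\delta\cup S$ is added with probability at most $e^{-\lambda/2}$. By Lemma 14,

$$p(Pk-k)\le-k/2+CZ.\tag{23}$$

Next consider $p(PU-U)$. An index with $V_j>0$ contributes at most $V_je^{-V_j}\le e^{-V_j/2}$. Such an index is exceptional, or belongs to $S\setminus\delta$, or has $V_j\ge\lambda/2$. The positive contributions thus total at most $CZ$.

An index with $V_j\le0$ contributes at most $-\frac12\min(-V_j,U)$. We have

$$\sum_j\min\big((-V_j)_+,U\big)\ge\min\Big(\sum_j(-V_j)_+,\,U\Big)\ge cm-CkL,$$

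by Lemma 14 and $U\ge cm$. Hence $p(PU-U)\le-cm+CkL+CZ$. Adding $\omega\lambda$ times (23) gives

$$p(PW-W)\le-(c-C\omega-C/\lambda)m-(\omega\mathsf u/2-C)kL.$$

Choose $\omega$ small and then $K$ large. The right side is then at most $-c(m+\lambda k)$, and we conclude that

$$PW\le(1-c/p)W,\qquad c\lambda\le W\le CV\qquad\text{on }\Omega\setminus\{S\}.\tag{24}$$

### B.3. Proof of Theorem 4

*Part 1.* The kernel $P$ is an average of orthogonal projections in $L^2(\check\Pi)$. It is therefore reversible with nonnegative eigenvalues. By Theorem 1, $\check\Pi(S)\ge1/2$.

Put $\xi=p^{-\gamma\mathsf us}$. Lemma 13 gives $\sum_\delta e^{-V(\delta)/2}\le2$, and hence $\check\Pi(V)\le2$ and $\check\Pi(\Omega^c)\le2\xi^4$. Also $\check\Pi(\delta^{(0)})\ge\xi$ and $V(\delta^{(0)})\le\alpha L$, so $\delta^{(0)}\in\Omega$.

Apply Lemma 9 with $o=S$ and the function $W/(c\lambda)$ from (24). For $N\ge2t$,

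$$\|P^N(\delta^{(0)},\cdot)-\check\Pi\|_{\rm tv}\le C(1+\alpha)e^{-ct/p}+8t\xi^3+\sqrt{12t}\,\xi^2.$$

Take $t=\lceil C'p\log((2+\alpha)/\zeta)\rceil$, with $C'$ large enough that the first term is at most $\zeta/2$. For large $K$ we have $t\le Cp\,\gamma\mathsf usL\le1/\xi$. The other two terms are then at most $8\xi^2+\sqrt{12}\,\xi^{3/2}\le\xi/2\le\zeta/2$.

*Part 2.* In both cases $m\le4a^2sL$. Indeed, for the support of $\tilde\theta$ we have $m\le n\|\tilde\theta-\hat\theta\|^2$, and in the other case $m=0$. The model is thus local, and the upper bound in (21) gives

$$-\log\check\Pi(\delta^{(0)})\le\log2+V(\delta^{(0)})\le\gamma\lambda s/2+CsL\le\gamma\lambda s.$$

*Part 3.* Accuracy $\zeta$ and (6) imply $P^N(\delta^{(0)},S)\ge1-3\zeta/2\ge e^{-3\zeta}$. To reach $S$, the chain must select each of the $h$ incorrect coordinates. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so this has probability at most

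$$\big(1-(1-1/p)^N\big)^h\le\exp\big(-he^{-N/(p-1)}\big).$$

Thus $he^{-N/(p-1)}\le3\zeta$. ∎

### B.4. Proof of Proposition 6

By (11), an irrelevant variable is included after its update with probability at most $p^{-2}$. If $k=0$, a relevant variable is excluded after its update with probability at most $p^{-4}$.

Let $W=l+2s_\star k$. Since $2s_\star(p-s_\star)/p^2\le1/2$,

$$p(PW-W)\le-W+\tfrac12+s_\star\mathbf 1_{\{k\ge1\}}+\tfrac18\mathbf 1_{\{k=0\}}\le-W/4\qquad(\delta\ne S).$$

Pass from $S$ to $\delta$ by first deleting variables and then adding variables. By (11), each move raises $V$ by at least $2L$, so $V\ge2L(k+l)$. It follows that

$$\check\Pi(S)\ge(1+p^{-2})^{-p}>\tfrac12,\qquad W(\delta^{(0)})\le s_\star\alpha,\qquad\check\Pi(W)\le2s_\star\sum_{h\ge1}hp^{-h}\le4s_\star.$$

Apply Lemma 9 with $\Omega$ equal to the whole space and $\eta=1/(4p)$. ∎

## Appendix C. Proof of Proposition 7

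We keep the notation of Appendix A. Constants now depend only on $A$ and H1. Recall that (13) uses H1 alone.

*Step 1: linear statistics.* Put $\eta_i=\langle\theta_\star,\mathbf x_i\rangle$ and $\xi_i=y_i-\psi'(\eta_i)$. Let $g$ and $H_\star$ be the full gradient and Hessian of $f$ at $w_\star$. Thus $g=n^{-1/2}(\theta_\star-\sum_i\xi_i\mathbf x_i)$. For $|h|\le1$,

$$\log\mathbb Ee^{h\xi_i}=\psi(\eta_i+h)-\psi(\eta_i)-h\psi'(\eta_i)\le C\psi''(\eta_i)h^2.$$

For a fixed unit vector $v$ with $\|v\|_0\le6s$, use this with $h=\pm\sqrt{L/n}\,\langle\mathbf x_i,v\rangle$. Markov's inequality, H1-(3) and $\|\theta_\star\|\le C\sqrt n$ show that

$$|\langle v,g\rangle|\le C\sqrt L\,\|v\|\tag{25}$$

with probability at least $1-2p^{-A-4}$.

Let $H_S$ be the block of $H_\star$ indexed by $S$. With probability at least $1-1/p$, (25) holds simultaneously for the following deterministic vectors, of which there are at most $n+2p$:

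- $\mathbf e_j$ and $H_S^{-1}\mathbf e_j$ for $j\in S$, which have norm at most $C$;
- $H_S^{-1}(\mathbf x_i)_S$ for $i\le n$, which have norm at most $C\sqrt s$;
- $v_j=\mathbf e_j-H_S^{-1}(H_\star\mathbf e_j)_S$ for $j\notin S$, which have norm at most $C$.

We work on this event.

*Step 2: the oracle fit.* Since $\|g_S\|\le C\sqrt{sL}$, (13) and convexity show that $e=\beta-w_\star$ satisfies $\|e\|\le C\sqrt{sL}\le r$. Put $\mu=n^{-1/2}\max_i|\langle\mathbf x_i,e\rangle|$, which is at most $1$.

Write $z=g+H_\star e+R$. Self-concordance gives $\|R_T\|\le C\mu\sqrt{sL}$ whenever $T\supseteq S$ and $|T|\le6s$. Since $z_S=0$, we have $e=-H_S^{-1}(g_S+R_S)$, and therefore

$$\sqrt n\,\mu\le C\sqrt s\,\big(\sqrt L+\mu\sqrt{sL}\big).$$

As $n\ge Ks^2L$, this implies $\mu\le C\sqrt{sL/n}$. Hence $\|R_T\|\le CsL/\sqrt n\le C\sqrt L$. The formula for $e$ now yields $\|e\|_\infty\le C\sqrt L$, which is the sup-norm claim.

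For $j\notin S$ we have $\langle v_j,H_\star e\rangle=0$. Thus $z_j=\langle v_j,z\rangle=\langle v_j,g+R\rangle$, and (14) holds. The first claim of Lemma 11 uses only (13), (14), $\|e\|\le r$ and $r^2\ge KsL$. It proves H2-(2) when $k\le5s$.

*Step 3: large models.* Likelihood ratios have mean one, so

$$\mathbb E\int_{\mathbb R^\delta}e^{\bar\ell(\theta)-\ell(\theta_\star)}\,d\theta=(2\pi)^{|\delta|/2}.$$

By Markov's inequality and a union bound, with probability at least $1-1/p$ the integral is at most $(2\pi)^{|\delta|/2}p^{3|\delta|}$ for every nonempty $\delta$.

Take $\delta\supseteq S$ with $k>5s$. Using $\bar\ell(\hat\theta)\ge\ell(\theta_\star)-AsL/2$ and $n\le p^A$, we obtain

$$\int_{\mathbb R^\delta}e^{-f(w)}\,dw\le e^{CkL}.$$

The cube $\{w\in\mathbb R^\delta:\|w-\beta\|_\infty\le1/p\}$ lies in the convex hull of the points $\beta\pm\mathbf e_j$. By (13) and (14), $f\le C\sqrt L$ on this cube. The midpoints between $\hat w^\delta$ and the points of the cube fill a set of volume $p^{-|\delta|}$. On that set $f\le\hat f(\delta)/2+C\sqrt L$, by convexity. Comparing with the last display gives $\hat f(\delta)\ge-CkL$. ∎

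## Appendix D. Proof of Lemma 9

Let $(X_t)$ be the chain, and let $\mathsf T\ge0$ be its hitting time of $o$. Suppose that the initial law satisfies $\mu\le B\pi$. Iterating the drift condition gives

$$\mathbb E_\mu\big[W(X_t)\mathbf 1\{X_0,\dots,X_t\in\Omega\setminus\{o\}\}\big]\le e^{-\eta t}\mu(W\mathbf 1_\Omega).$$

By stationarity, $\mathbb P_\mu(X_i\notin\Omega)\le B\pi(\Omega^c)$ for every $i$. Hence

$$\mathbb P_\mu(\mathsf T>t)\le e^{-\eta t}\mu(W\mathbf 1_\Omega)+(t+1)B\pi(\Omega^c).\tag{26}$$

The distance to stationarity is nonincreasing in time. So for $N\ge2t$, the strong Markov property gives

$$\|P^N(x,\cdot)-\pi\|_{\rm tv}\le2\mathbb P_x(\mathsf T>t)+\|P^t(o,\cdot)-\pi\|_{\rm tv}.$$

Since the eigenvalues are nonnegative, $P^i(o,o)$ is nonincreasing in $i$. Therefore

$$\pi(o)=\sum_{i\le2t}\mathbb P_\pi(\mathsf T=i)P^{2t-i}(o,o)\ge\mathbb P_\pi(\mathsf T\le2t)P^{2t}(o,o).$$

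By the Cauchy–Schwarz inequality and reversibility,

$$\|P^t(o,\cdot)-\pi\|_{\rm tv}^2\le\frac{P^{2t}(o,o)}{\pi(o)}-1\le\frac{\mathbb P_\pi(\mathsf T>2t)}{\mathbb P_\pi(\mathsf T\le2t)}\le2\mathbb P_\pi(\mathsf T>2t).$$

Now apply (26) to the point mass at $x$, with $B=1/\pi(x)$, and to $\pi$, with $B=1$. ∎

## Appendix E. Proof of Theorem 10

Constants in this appendix depend only on $M$. Put $L=\log p$, $q=\sqrt d$ and $\epsilon=d\sqrt{L/n}$. The assumptions give $1/q\le\epsilon\le C_0^{-1/2}$, and we take $C_0$ large.

### E.1. The designs

Let $\chi(x)=(-1)^{\operatorname{Tr}x}$ be the canonical additive character of the field $\mathbb F_q$. The Hadamard matrix $\mathsf H_{g,k}=\chi(g_1k_1+g_2k_2)$, indexed by $g,k\in\mathbb F_q^2$, is symmetric and satisfies $\mathsf H^2=dI$. Label its indices by $B=\{1,\dots,d\}$, giving $(0,0)$ the label $1$. Row $1$ then consists of ones.

Choose $\omega\in\mathbb F_q\setminus\{0,1\}$ and define

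$$\theta^\circ_k=q^{-1}\big\{\chi(k_1k_2)+\chi(\omega k_1k_2)-\chi((1+\omega)k_1k_2)\big\},\qquad h=\mathsf H\theta^\circ.$$

The third character value is the product of the first two, so $q\theta_k^\circ\in\{1,-3\}$. For $x\ne0$, summing first over $k_1$ gives

$$\sum_k\chi(xk_1k_2+g_1k_1+g_2k_2)=q\chi(g_1g_2/x).$$

Thus $h_g\in\{\pm1,\pm3\}$ and $h_1=1$.

The sign vector of $\theta^\circ$ is $\sigma=(q\theta^\circ+\mathbf 1)/2$. For $\theta\in\mathbb R^d$ we therefore have

$$\langle\sigma,\theta\rangle=\langle\mathsf v,\mathsf H\theta\rangle,\qquad\text{where }\ \mathsf v=\tfrac12(\mathbf e_1+h/q).\tag{27}$$

Note that $\langle\mathsf v,h\rangle\asymp q$.

Let $j=d+1$. Form groups $g=1,\dots,d$, each of $n_g=\lfloor n/(3d)\rfloor$ observations, and a group $0$ of $n_0=dn_1$ observations. The observations in group $g$ share the linear predictor $\eta_g$ given below, where $\vartheta=c_0d^{3/2}L/n=c_0\epsilon^2/q$ and $c_0\le1$.

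| | $\eta_g$, $g\ge1$ | $\eta_0$ | true $(\theta_B,\theta_j)$ |
|---|---|---|---|
| (a) | $(\mathsf H\theta_B)_g+h_g\theta_j$ | $\theta_j$ | $(\theta^\circ,0)$ |
| (b) | $(\mathsf H\theta_B)_g$ | $\theta_j-(\mathsf H\theta_B)_1/q$ | $(\theta^\circ,-\vartheta)$ |

The covariates and the true predictors $\eta_{\star g}$ are bounded by $3$. The form $\sum_gn_g\eta_g^2$ equals

$$n_0\big(\|\theta_B+\theta_j\theta^\circ\|^2+\theta_j^2\big)\ \text{ in (a)},\qquad n_0\big(\|\theta_B\|^2+(\theta_j-\langle\mathbf 1,\theta_B\rangle/q)^2\big)\ \text{ in (b)}.$$

In both cases it is of order $n(\|\theta_B\|^2+\theta_j^2)$.

The remaining $n'\ge n/3$ observations involve only the other $p-d-1$ variables, whose true coefficients are zero. For these we use a sign matrix $X'$ with $n'/2\le\|X'v\|^2\le3n'/2$ for all $6s$-sparse unit vectors $v$. Such a matrix exists when $n'\ge CsL$ (Baraniuk et al., 2008, Theorem 5.2).

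Thus H1 holds. Since $n\le p^4$ and $\|\theta_\star\|\le4$, Proposition 7 verifies the requirements of H2 on the MLE family.

### E.2. The lasso

Let $\bar y_g$ be the mean response in group $g$. By Hoeffding's inequality, with probability at least $1-C/p$ we have $|\bar y_g-\psi'(\eta_{\star g})|\le\sqrt{L/n_g}$ for every group, and the scores at zero of the other $p-d-1$ variables are at most $\sqrt{nL}$ in absolute value. We work on this event.

The lasso problem separates between the two blocks of variables, and zero solves the second block. This solution is unique, since all solutions have the same fitted values and hence the same $\ell_1$ norm.

Put $\hat\eta_g=(\psi')^{-1}(\bar y_g)$. Then

$$\hat\eta_g-\eta_{\star g}=O(\epsilon/q)\quad(g\ge1),\qquad\hat\eta_0-\eta_{\star0}=O(\epsilon/d).\tag{28}$$

Consider the orthant with signs $(\sigma,+)$ in (a) and $(\sigma,-)$ in (b). By (27), on this orthant $\|\theta\|_1=\sum_{g=0}^d\mathsf a_g\eta_g$, with the following coefficients.

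- In (a), $\mathsf a_g=\mathsf v_g$ for $g\ge1$, and $\mathsf a_0=1-\langle\mathsf v,h\rangle$.
- In (b), $\mathsf a_1=\mathsf v_1-1/q$, $\mathsf a_g=\mathsf v_g$ for $g\ge2$, and $\mathsf a_0=-1$.

Define a candidate $\tilde\theta$ through the stationarity equations

$$\psi'(\tilde\eta_g)=\bar y_g-M\sqrt{nL}\,\mathsf a_g/n_g.$$

Since $\sqrt{nL}/n_1\asymp\epsilon$ and $\sqrt{nL}/n_0\asymp\epsilon/d$, we obtain

$$\tau:=\hat\eta_1-\tilde\eta_1\asymp\epsilon,\qquad\tilde\eta_g-\hat\eta_g=O(\epsilon/q)\quad(g\ne1).\tag{29}$$

By (28) and (29), $n\|\tilde\theta-\theta_\star\|^2\le C\sum_gn_g(\tilde\eta_g-\eta_{\star g})^2\le CdL$. In particular $\|\tilde\theta-\theta_\star\|\le C\epsilon/q<1/q$, so $\tilde\theta_B$ has signs $\sigma$.

In (a), $\tilde\theta_j=\tilde\eta_0\asymp\epsilon/q$ is positive. In (b), $\tilde\theta_j=\tilde\eta_0+\tilde\eta_1/q=-\vartheta-\tau/q+O(\epsilon/d)$ is negative. The candidate therefore satisfies the lasso optimality conditions, and it is the unique solution by strict convexity. This also completes the verification of H2.

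### E.3. Reduction to scalar Newton steps

We compare the models $\delta^-=B$ and $\delta^+=B\cup\{j\}$.

First we remove the ridge term. In either model, let $\check\theta_0$ be the Newton update computed with $\ell$ in place of $\bar\ell$. Let $\mathcal H\succeq cnI$ be the negative Hessian of $\ell$ at the initial point. Then

$$\check\theta=\check\theta_0-(\mathcal H+I)^{-1}\check\theta_0.$$

Logistic residuals are bounded by one, so the gradient of $\ell$ on $\mathbb R^{\delta^+}$ has norm at most $Cn$. It follows that $\|\check\theta_0\|\le C$, $\|\check\theta-\check\theta_0\|\le C/n$, and $\bar\ell(\check\theta)=\ell(\check\theta_0)+O(1)$.

Let $\ell^\pm$ be the maximum of $\ell$ in model $\delta^\pm$, and put $D^\pm=\ell^\pm-\ell(\check\theta_0^\pm)$. Then

$$\log\frac{\check\Pi(\delta^+)}{\check\Pi(\delta^-)}=-\mathsf uL+(\ell^+-\ell^-)+D^--D^++O(1).\tag{30}$$

Next let $\varphi$ be a function of one variable with minimizer $x_0$. Suppose that near $x_0$ we have $\varphi''\ge c$, and that the derivatives of orders two to four are bounded by $C$. The Newton map $\mathcal N(x)=x-\varphi'(x)/\varphi''(x)$ satisfies $\mathcal N'=\varphi'\varphi'''/(\varphi'')^2$. By Taylor expansion, the residual loss $\Gamma_\varphi(t)=\varphi(\mathcal N(x_0+t))-\varphi(x_0)$ satisfies

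$$\Gamma_\varphi'(t)=4\kappa_\varphi t^3+O(t^4),\qquad\Gamma_\varphi(t)=\kappa_\varphi t^4+O(|t|^5),\qquad\kappa_\varphi=\frac{\varphi'''(x_0)^2}{8\varphi''(x_0)}.\tag{31}$$

Write $\Gamma_g$ and $\kappa_g$ for these objects when $\varphi$ is $\varphi_g(x)=\psi(x)-\bar y_gx$. By (28),

$$\kappa_1=\frac{\psi'''(1)^2}{8\psi''(1)}+O(\epsilon)\ge c.$$

Newton's method is invariant under invertible linear changes of coordinates. In $\delta^+$ we use the coordinates $\eta_0,\dots,\eta_d$, in which the likelihood separates. Hence

$$D^+=n_1\Gamma_1(-\tau)+\sum_{g\ne1}n_g\Gamma_g(\tilde\eta_g-\hat\eta_g).\tag{32}$$

### E.4. Proof of (a)

In $\delta^-=\delta_\star$, the likelihood separates in $\eta_1,\dots,\eta_d$. Deleting coordinate $j$ of the lasso changes the initial value of $\eta_1$ to $\tilde\eta_1-\tilde\theta_j$. Therefore $D^-\ge n_1\Gamma_1(-\tau-\tilde\theta_j)$.

By (29) and (31), the sum in (32) is $O(n\epsilon^4/q^4)=O(n_1\epsilon^4/d)$. Since $\tau\asymp\epsilon$ and $\tilde\theta_j\asymp\epsilon/q$, the derivative estimate in (31) gives

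$$D^--D^+\ge\frac{cn_1\epsilon^4}{q}-\frac{Cn_1\epsilon^4}{d}\ge\frac{c\,d^{5/2}L^2}{n}.$$

Now use (30), $\ell^+\ge\ell^-$, and $\check\Pi(\delta_\star)\le\check\Pi(\delta^-)/\check\Pi(\delta^+)$. ∎

### E.5. Proof of (b)

Here $\delta^+=\delta_\star$. In $\delta^-$ we have $\eta_0=-\eta_1/q$, and the initial values of $\eta_1,\dots,\eta_d$ remain $\tilde\eta_1,\dots,\tilde\eta_d$. Groups $2,\dots,d$ thus contribute equally to $D^+$ and $D^-$. Groups $0$ and $1$ merge into the objective $n_1\varphi(\eta_1)$, where

$$\varphi(x)=\varphi_1(x)+d\,\varphi_0(-x/q),\qquad\varphi''(x)=\psi''(x)+\psi''(-x/q).$$

By (28), $\hat\eta_0+\hat\eta_1/q=-\vartheta+O(\epsilon/d)$. This has two consequences.

First, evaluating $\ell$ in model $\delta^-$ at $\eta_g=\hat\eta_g$, $g\ge1$, gives

$$\ell^+-\ell^-\le n_0\big\{\varphi_0(-\hat\eta_1/q)-\varphi_0(\hat\eta_0)\big\}\le C(n\vartheta^2+L).$$

Second, $|\varphi'(\hat\eta_1)|\le Cq(\vartheta+\epsilon/d)\le C\epsilon^2$. The minimizer of $\varphi$ is therefore $x_0=\hat\eta_1+O(\epsilon^2)$, so that $\tilde\eta_1-x_0=-\tau+O(\epsilon^2)$. Moreover,

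$$\kappa_\varphi=\frac{\psi'''(1)^2}{8(\psi''(1)+1/4)}+O(\epsilon)\le\kappa_1-c.$$

By (31), (32) and $\Gamma_0\ge0$,

$$D^+-D^-\ge n_1\big\{(\kappa_1-\kappa_\varphi)\tau^4-C\epsilon^5\big\}\ge\frac{c\,d^3L^2}{n}.$$

None of these constants depends on $c_0\le1$, and $n\vartheta^2=c_0^2d^3L^2/n$. For small $c_0$, (30) yields

$$\check\Pi(\delta_\star)\le\frac{\check\Pi(\delta^+)}{\check\Pi(\delta^-)}\le\exp\big(CL-c\,d^3L^2/n\big).\qquad∎$$
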